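# SHARP CONVERGENCE FACTORS OF THE HSS METHOD WITH A COMPLEX PARAMETER FROM THE NUMERICAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu (J. Comput. Math., 29 (2011), 441–457) bounded the spectral radius $\rho$ of the Hermitian and skew-Hermitian splitting (HSS) iteration with a complex parameter $\alpha$ by treating the two parts of $A=H+iK$ separately. We replace this bound by the best one that the numerical range $W(A)$ permits. For a compact convex set $\Omega$, the worst case over all $A$ with $W(A)\subset\Omega$ is attained in order two, and it is given by quadratic equations attached to the ellipses in $\Omega$. If $\Omega$ lies in the closed first quadrant and $0<\theta=\arg\alpha<\pi/2$, the worst gap $1-\rho$ is at least $(\sin2\theta)^{2/3}/40$ times the worst gap of the scalar problems, and the exponent $2/3$ is sharp.

For the class $lI\preceq H,K\preceq MI$, $H+K\succeq mI$, where $0\le 2l\le m\le l+M$ and $m>0$, we find the worst-case factor at $\alpha_*=\sqrt{(m-l)M}\,e^{i\pi/4}$ in closed form. If $l=0$ or $M\ge(2+\sqrt3)(m-l)$, no complex parameter does better on this class. For $l=0$ the factor is $1-\sqrt{2m/M}+O(m/M)$. This covers the case where $H$ and $K$ are both singular, in which the earlier bound is at least one.

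*Mathematics subject classification:* 65F10, 15A60.

*Key words:* HSS iteration, Complex parameter, Numerical range, Convergence factor, Optimal parameter.

## 1. Introduction

Consider the complex linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n}. \tag{1.1}$$

Write $A=H+iK$ with the Hermitian matrices $H=\frac12(A+A^*)$ and $K=\frac1{2i}(A-A^*)$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $\tau_1\ge\dots\ge\tau_n$ be their eigenvalues. The HSS method of Bai, Golub and Ng [5] is

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-iK)x^{(k)}+b,\\ (\alpha I+iK)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.2}$$

Its iteration matrix $T_A(\alpha)$ is similar to $f(H)g(K)$, where

$$f(\lambda)=\frac{\alpha-\lambda}{\alpha+\lambda},\qquad g(\tau)=\frac{\alpha-i\tau}{\alpha+i\tau}.$$

In [5] the parameter is positive. Gu allowed it to be complex and proved the following result.

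**Theorem 1.1** ([7, Theorem 2.1]). *Let $H\succ0$, $K\succeq0$, $\operatorname{Re}\alpha>0$ and $\operatorname{Im}\alpha\ge0$. Then*

$$\rho(T_A(\alpha))\le\omega(\alpha)\equiv\max_j|f(\lambda_j)|\,\max_j|g(\tau_j)|<1. \tag{1.3}$$

The case $K\preceq0$ follows by complex conjugation, here and below. The bound (1.3) has three limitations.

(1) It pairs the worst eigenvalue of $H$ with the worst eigenvalue of $K$, even if their eigenvectors are unrelated.

(2) Since $f(0)=g(0)=1$, we have $\omega(\alpha)\ge1$ when $H$ and $K$ are both singular. When both are ill conditioned, no choice of $\alpha$ makes $\omega(\alpha)$ much smaller than one, although $A$ may be well conditioned.

(3) The parameter proposed in [7] estimates the minimizer of $\omega$, so it inherits these defects.

The usual bounds for the modified, two-parameter and lopsided variants [1,12,13] are also built from the separate spectra of the two parts. The same is true in the related setting of convex minimization, where the recent tight Peaceman–Rachford rate in [6] uses the separate convexity and smoothness constants of the two terms. For real $\alpha$, convergence with semidefinite $H$ is characterized in [4], and optimal parameters for certain two-by-two block matrices are found in [3]. Preconditioned methods such as [2,10] solve systems with combinations of $H$ and $K$. They use different inner systems from (1.2), and we do not compare with them.

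In this paper we use the joint information contained in the numerical range $W(A)=\{x^*Ax:\|x\|=1\}$, which is compact and convex [8, Chapter 1]. Throughout, $\Omega\subset\mathbb C$ is nonempty, compact and convex. We call $\alpha\ne0$ *admissible* if $(\alpha+\lambda)(\alpha+i\tau)\ne0$ for all $\lambda+i\tau\in\Omega$. For such $\alpha$ put

$$R(\Omega,\alpha)=\sup_{W(B)\subset\Omega}\rho(T_B(\alpha)),\qquad \omega_\Omega(\alpha)=\max_{\lambda+i\tau\in\Omega}|f(\lambda)g(\tau)|, \tag{1.4}$$

where $B$ runs over square matrices of all orders. Matrices of order one give $R\ge\omega_\Omega$. We write $Q$ for the closed first quadrant, so that $W(A)\subset Q$ means $H,K\succeq0$.

Theorem 2.1 determines $R(\Omega,\alpha)$ with no definiteness assumption. Under the hypotheses of Theorem 1.1, the resulting bound never exceeds (1.3). For nonreal $\alpha$ it is strictly smaller, apart from two exceptional cases. Theorem 2.2 compares $R$ with $\omega_\Omega$ when $\Omega\subset Q$ and $0<\arg\alpha<\pi/2$. Theorems 2.3 and 2.4 give closed forms for $\arg\alpha=\pi/4$.

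For example, suppose that $0\preceq H,K\preceq MI$ and $H+K\succeq mI$, with $0<m\le M$. Then

$$\rho\Big(T_A\big(\sqrt{mM}\,e^{i\pi/4}\big)\Big)\le\sqrt{\frac{\kappa+1-\sqrt{2\kappa}}{\kappa+1+\sqrt{2\kappa}}},\qquad \kappa=\frac Mm, \tag{1.5}$$

and no complex parameter has a smaller worst-case factor on this class. We never assume that $H$ and $K$ commute.

We use two classical ideas. One is compression to two dimensions, as in the proofs of the Toeplitz–Hausdorff theorem, together with the elliptical range theorem [8]. The other is Wielandt's use of circles to locate eigenvalues of sums of normal matrices [11], refined in [9], which suggested Lemma 2.2.

## 2. HSS Method and the Numerical Range

Write $\alpha=re^{i\theta}$, $c=\cos\theta$ and $s=\sin\theta$. Then

$$|f(\lambda)|^2=\frac{1-p}{1+p},\quad |g(\tau)|^2=\frac{1-q}{1+q},\qquad p=\frac{2cr\lambda}{r^2+\lambda^2},\quad q=\frac{2sr\tau}{r^2+\tau^2}. \tag{2.1}$$

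Dividing $A$ and $\alpha$ by $r$ leaves $T_A(\alpha)$ unchanged, so we may take $r=1$ when convenient. The equation $T_A(\alpha)x=\mu x$ holds if and only if there is a vector $y$ with

$$(\alpha I+H)y=(\alpha I-iK)x,\qquad(\alpha I-H)y=\mu(\alpha I+iK)x. \tag{2.2}$$

For $r=1$, adding and subtracting these equations gives

$$2y=(1+\mu)x-(1-\mu)\hat x,\qquad 2\bar\alpha Hy=(1-\mu)x-(1+\mu)\hat x,\qquad \hat x=i\bar\alpha Kx. \tag{2.3}$$

For real $\lambda,\lambda',\tau,\tau'$ and $\gamma\in[0,\pi]$, let $E$ be the filled, possibly degenerate, ellipse consisting of the points

$$\frac{\lambda+\lambda'}2+\frac{\lambda-\lambda'}2\xi_1+i\Big(\frac{\tau+\tau'}2+\frac{\tau-\tau'}2(\xi_1\cos\gamma+\xi_2\sin\gamma)\Big),\qquad \xi_1^2+\xi_2^2\le1.$$

We attach to these five parameters the equation

$$\big(\mu-f(\lambda)g(\tau)\big)\big(\mu-f(\lambda')g(\tau')\big)+\sin^2\frac\gamma2\,\big(f(\lambda)-f(\lambda')\big)\big(g(\tau)-g(\tau')\big)\mu=0. \tag{2.4}$$

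**Theorem 2.1.** (1) *For every admissible $\alpha$, the number $R(\Omega,\alpha)$ is the largest modulus of a root of* (2.4), *taken over all parameters with $E\subset\Omega$. It is attained by a matrix of order two.*

(2) *Under the hypotheses of Theorem* 1.1,

$$\rho(T_A(\alpha))\le R(W(A),\alpha)\le\omega(\alpha).$$

*If $\operatorname{Im}\alpha>0$, the second inequality is strict unless $H$ and $K$ have a common eigenvector or $\lambda_1\lambda_n=\tau_1\tau_n=|\alpha|^2$.*

*Proof.* (1) Let $W(A)\subset\Omega$, and let (2.2) hold with $x\ne0$. Let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{x,y\}$, and put

$$B=V^*AV=V^*HV+iV^*KV.$$

Then $W(B)\subset\Omega$. Multiplying (2.2) by $V^*$ shows that $V^*x\neq0$ and $V^*y$ satisfy (2.2) for $B$. Hence $\mu$ is an eigenvalue of $T_B(\alpha)$. If $B$ has order one, replace it by $B\oplus B$. Thus matrices of order two suffice in (1.4).

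Every matrix of order two is unitarily similar to

$$B=\operatorname{diag}(\lambda,\lambda')+i\big(\tau vv^T+\tau'(I-vv^T)\big),\qquad v=\Big(\cos\frac\gamma2,\ \sin\frac\gamma2\Big)^T.$$

To see this, diagonalize the Hermitian part and adjust the phases of the basis vectors. As $x$ runs over unit vectors, the pair $\xi_1=|x_1|^2-|x_2|^2$, $\xi_2=2\operatorname{Re}(\bar x_1x_2)$ fills the unit disc. Therefore $W(B)=E$.

Write $B=H_B+iK_B$. Computing the trace and determinant of $f(H_B)g(K_B)$ shows that (2.4) is its characteristic equation. The parameters with $E\subset\Omega$ form a compact set, so the maximum is attained.

(2) If $W(B)\subset W(A)$, the spectra of $H_B$ and $K_B$ lie in $[\lambda_n,\lambda_1]$ and $[\tau_n,\tau_1]$. By (2.1), the maxima $\omega_1$ of $|f|$ and $\omega_2$ of $|g|$ on these intervals are attained at endpoints. Hence $\rho(T_B(\alpha))\le\omega_1\omega_2=\omega(\alpha)$.

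Now let $c,s>0$. Then the maxima are attained only at endpoints. Two distinct endpoints give the same value only if their product is $r^2$.

Suppose that $f(H_B)g(K_B)v=\mu v$ with $v\neq0$ and $|\mu|=\omega(\alpha)$. Put $v'=g(K_B)v$. Necessarily

$$\|v'\|=\omega_2\|v\|,\qquad \|f(H_B)v'\|=\omega_1\|v'\|.$$

If $\tau_1\tau_n\ne r^2$, then $v$ is an eigenvector of $K_B$. If $\lambda_1\lambda_n\ne r^2$, then $v'$ is an eigenvector of $H_B$. In either case $v$ and $v'$ are parallel.

Since $f$ and $g$ are injective, $v$ is a common eigenvector of $H_B$ and $K_B$, and both eigenvalues are endpoints. So $W(A)$ contains a corner of its bounding rectangle. A unit vector producing this corner has extremal Rayleigh quotients for both $H$ and $K$, and hence is a common eigenvector. □

The next theorem measures how much slower a matrix problem can be than the scalar problems in its numerical range.

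**Theorem 2.2.** *Let $\Omega\subset Q$ and $0<\theta<\pi/2$. Then*

$$\frac{(\sin2\theta)^{2/3}}{40}\big(1-\omega_\Omega(\alpha)\big)\le1-R(\Omega,\alpha)\le1-\omega_\Omega(\alpha). \tag{2.5}$$

*The exponent $2/3$ cannot be lowered, whatever positive constant replaces $1/40$.*

*Proof.* The right inequality follows from (1.4). For the left one, take $r=1$ and put

$$\Theta=(\sin2\theta)^{1/3},\qquad d=\min_{\lambda+i\tau\in\Omega}(p+q),\qquad \chi(\rho)=\frac{1-\rho^2}{1+\rho^2}.$$

By (2.1), $|f|\ge1-|p|$ and $|g|\ge1-|q|$. Hence $d\ge1-\omega_\Omega(\alpha)$, and it suffices to prove

$$1-R(\Omega,\alpha)\ge\Theta^2d/40. \tag{2.6}$$

We may assume $d>0$.

*Step 1: a normalization.* Let $W(A)\subset\Omega$. By convexity, $W(A)$ contains a point with $\lambda\ge\|H\|/2$ and $\tau\ge\|K\|/2$. Since $p\le2c/\lambda$ and $q\le2s/\tau$, at least one of the inequalities $d\|H\|\le8c$ and $d\|K\|\le8s$ holds.

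Replacing $(A,\alpha)$ by $(K+iH,\,i\bar\alpha)$, and reflecting $\Omega$ accordingly, exchanges these inequalities and turns $f(H)g(K)$ into its adjoint. So we may assume

$$\|K\|\le8s/d. \tag{2.7}$$

Let (2.2) hold with $\|x\|=1$. Put $k=x^*Kx$, $\sigma=\|Kx\|^2$ and

$$\delta_H=\frac{2c\,y^*Hy}{\|y\|^2+\|Hy\|^2},\qquad\delta_K=\frac{2sk}{1+\sigma}.$$

Taking norms in (2.2) gives

$$|\mu|^2=\frac{1-\delta_H}{1+\delta_H}\cdot\frac{1-\delta_K}{1+\delta_K}.$$

Hence $\delta\equiv\chi(|\mu|)\ge\max(\delta_H,\delta_K)\ge0$. On $[0,1]$ we have $\chi(\rho)\le\frac54(1-\rho)$, so (2.6) will follow from $\delta\ge\Theta^2d/32$.

Suppose instead that $\delta<\Theta^2d/32$. By (2.7),

$$\sigma\le\|K\|k\le\frac{4\delta}d(1+\sigma)\le\frac{1+\sigma}8.$$

Consequently

$$\sigma\le\frac17,\qquad\frac{1+\sigma}{1-\sigma}\le\frac43,\qquad\frac{1+\sigma}{(1-\sqrt\sigma)^2}\le3. \tag{2.8}$$

*Step 2: a test vector.* Let $\eta$ be one of $\frac{1-\mu}{1+\mu}$ and $\frac{1+\mu}{1-\mu}$, chosen so that $|\eta|\le1$. Since $|\mu|\le1$, we have $\operatorname{Re}\eta\ge0$. Put

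$$v=x-\eta\hat x,\qquad v'=\eta x-\hat x.$$

By (2.3), these are the vectors $y$ and $\bar\alpha Hy$, in some order, multiplied by a common nonzero scalar. Also $\|v\|\ge1-\sqrt\sigma$, and

$$\|v\|^2+\|v'\|^2=(1+|\eta|^2)(1+\sigma)-4sk\operatorname{Re}\eta\le2(1+\sigma).$$

The definitions of $\delta_H$ and $\delta_K$ therefore give

$$c\,|v^*v'|\le\delta(1+\sigma),\qquad2sk\le\delta(1+\sigma). \tag{2.9}$$

Expanding the inner product, we obtain

$$v^*v'=\eta+\sigma\bar\eta-x^*\hat x-|\eta|^2\hat x^*x,$$

where $|x^*\hat x|=k$. Hence $|\eta|(1-\sigma)\le|v^*v'|+2k$. By (2.7)–(2.9),

$$|\eta|\,\|K\|\le\frac43\,\delta\Big(\frac1c+\frac1s\Big)\frac{8s}d\le\frac{\Theta^2}3\cdot\frac{2s(s+c)}{\Theta^3}\le\frac1\Theta. \tag{2.10}$$

*Step 3: the contradiction.* Consider the point $\lambda+i\tau=v^*Av/\|v\|^2$ of $\Omega$. If $v'=\bar\alpha Hv$, then $\lambda=|v^*v'|/\|v\|^2$. If $v=\bar\alpha Hv'$, the Cauchy–Schwarz inequality gives

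$$\|v\|^4=|v^*Hv'|^2\le(v^*Hv)\,|v^*v'|,$$

so that $1/\lambda\le|v^*v'|/\|v\|^2$. In both cases (2.8) and (2.9) yield

$$p\le\frac{2c|v^*v'|}{\|v\|^2}\le6\delta.$$

By (2.10), $\|K^{1/2}v\|\le(1+|\eta|\|K\|)\sqrt k\le2\sqrt k/\Theta$. Hence $q\le2s\tau\le12\delta/\Theta^2$. It follows that

$$d\le p+q\le18\delta/\Theta^2<d.$$

This contradiction proves (2.6).

*Step 4: sharpness of the exponent.* Fix $\theta\le\pi/4$ and put $L=s^{-1/3}$. For small $\varepsilon>0$ take

$$H=\varepsilon^{-1}vv^T,\qquad v=\big(\varepsilon,\sqrt{1-\varepsilon^2}\big)^T,\qquad K=\operatorname{diag}\Big(\varepsilon L,\frac1{s\varepsilon}\Big).$$

Let $x$ be a unit vector and $\lambda+i\tau=x^*Ax$. If $\lambda\ge\varepsilon/4$, then $p\ge\varepsilon/3$, because also $\lambda\le1/\varepsilon$.

Otherwise $|v^Tx|<\varepsilon/2$. This gives $|x_2|=O(\varepsilon)$ and $|x_2|\ge\varepsilon/2-O(\varepsilon^3)$. Then $\tau=O(\varepsilon)$ and $s\tau\ge|x_2|^2/\varepsilon$, so $q\ge\varepsilon/3$ for small $\varepsilon$. Since $\chi(|fg|)\ge\max(p,q)$, we conclude that

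$$1-\omega_{W(A)}(\alpha)\ge\varepsilon/4.$$

The eigenvalues of $T_A(\alpha)$ solve (2.4) with

$$(\lambda,\lambda',\tau,\tau')=\Big(0,\frac1\varepsilon,\varepsilon L,\frac1{s\varepsilon}\Big),\qquad\sin^2\frac\gamma2=\varepsilon^2.$$

Substitute $\mu=1-2\varepsilon\xi$ and divide by $4\varepsilon^2$. As $\varepsilon\to0$, the resulting monic equation tends to

$$(\xi-a_0)(\xi-a_1)+1=0,\qquad a_0=iL\bar\alpha,\quad a_1=\alpha(1-is).$$

For either root $\xi$ of this equation,

$$\limsup_{\varepsilon\to0}\frac{1-\rho(T_A(\alpha))}{1-\omega_{W(A)}(\alpha)}\le8\operatorname{Re}\xi.$$

Now let $\theta\to0$. We have $\operatorname{Re}a_0=L^{-2}$ and $\Delta\equiv a_0-a_1=iL-1+o(1)$. One root is $\xi=a_0-1/\Delta+O(L^{-3})$, and its real part is $(2+o(1))s^{2/3}$. This rules out every smaller exponent. □

**Remark 2.1.** For $\Omega\subset Q$, restricting the parameter to the ray $\theta=\pi/4$ loses at most an absolute factor. For any admissible $\alpha$ we have $1-|fg|\le|p|+|q|$, and the right side is at most $\sqrt2$ times its value at $|\alpha|e^{i\pi/4}$. So (2.6) gives

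$$1-R(\Omega,\alpha)\le40\sqrt2\,\big(1-R(\Omega,|\alpha|e^{i\pi/4})\big).$$

We have not tried to optimize the constant $40$.

On this ray we can obtain exact results. For real $t$ define

$$\phi(t)=\operatorname{artanh}\frac{\sqrt2\,t}{1+t^2},\qquad F_r(t)=e^{-\phi(t/r)}=\sqrt{\frac{r^2+t^2-\sqrt2\,rt}{r^2+t^2+\sqrt2\,rt}}.$$

If $\theta=\pi/4$, then $|f(t)|=|g(t)|=F_r(t)$.

**Lemma 2.1.** (1) *We have $\phi(1/t)=\phi(t)$ for $t\neq0$. The function $\phi$ is increasing and concave on $[0,1]$, and decreasing on $[1,\infty)$. The function $t\phi'(t)$ is strictly increasing on $[0,t_0]$, where $t_0=\sqrt{2-\sqrt3}$.*

(2) *Let $0\le l<M$, and put*

$$u(t)=(t-l)(M-t),\qquad u^\sharp(t)=(1-lt)(Mt-1),\qquad \Sigma=\phi(l)+\phi(M).$$

*For real $t$, the quantity $X(t)=u(t)u^\sharp(t)/(1+t^4)$ is a strictly increasing function of $|2\phi(t)-\Sigma|$.*

*Proof.* Part (1) follows from the definition and the formulas

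$$\phi'(t)=\frac{\sqrt2(1-t^2)}{1+t^4},\qquad(t\phi'(t))'=\frac{\sqrt2(1+t^2)(1-4t^2+t^4)}{(1+t^4)^2}.$$

For (2), note that $\cosh\phi(t)=(1+t^2)/\sqrt{1+t^4}$ and $\sinh\phi(t)=\sqrt2\,t/\sqrt{1+t^4}$. Hence

$$\sinh(\phi(t)-\phi(a))=\frac{\sqrt2\,(t-a)(1-at)}{\sqrt{(1+t^4)(1+a^4)}}.$$

Multiplying the cases $a=l$ and $a=M$ gives

$$X(t)=\tfrac14\sqrt{(1+l^4)(1+M^4)}\,\big[\cosh(2\phi(t)-\Sigma)-\cosh(\phi(l)-\phi(M))\big].\qquad\square$$

The next lemma writes an eigenvalue of the matrix problem as the factor of a scalar problem $\lambda+i\tau$. This point need not belong to $W(A)$.

**Lemma 2.2.** *Let $\alpha=e^{i\pi/4}$ and $H,K\succeq0$. Suppose that $T_A(\alpha)x=\mu x$, where $x$ and $Kx$ are linearly independent. Then there are real $\lambda,\tau$ with $|\lambda\tau|<1$ and $\mu=f(\lambda)g(\tau)$, nonzero orthogonal vectors $z,w$, and a vector $y$, such that*

$$\begin{aligned}(I-\lambda K)x&=z,&(K-\tau I)x&=w,\\ (I-\tau H)y&=(1-i\tau^2)z,\qquad&(H-\lambda I)y&=(\lambda^2-i)w.\end{aligned} \tag{2.11}$$

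*Proof.* If $\mu=-1$, then (2.3) gives $x=-HKx$. Hence $x^*Kx=-(Kx)^*H(Kx)\le0$, so $Kx=0$, which is excluded. We may therefore rescale the vector $y$ in (2.3) to a vector $y_0$ with

$$y_0=x-\beta Kx,\qquad Hy_0=\beta x-iKx,\qquad\beta=\beta_1+i\beta_2=\alpha\frac{1-\mu}{1+\mu}.$$

Since $y_0^*Hy_0$ is real,

$$\beta_2\|x\|^2+\beta_1\|Kx\|^2=x^*Kx.$$

The right side lies in $[0,\|x\|\|Kx\|)$. So $\beta_1$ and $\beta_2$ are not both negative. If both are positive, the arithmetic–geometric mean inequality gives $4\beta_1\beta_2<1$. Thus $4\beta_1\beta_2<1$ in all cases.

Put

$$D=\frac2{1+\sqrt{1-4\beta_1\beta_2}}\in(0,2),\qquad\lambda=D\beta_1,\qquad\tau=D\beta_2.$$

Then $D=1+\lambda\tau$, so $|\lambda\tau|<1$ and $\beta=(\lambda+i\tau)/(1+\lambda\tau)$. Using $\alpha^2=i$, we obtain

$$\mu=\frac{\alpha-\beta}{\alpha+\beta}=f(\lambda)g(\tau).$$

Define $z$ and $w$ by the first line of (2.11). They are nonzero because $x$ and $Kx$ are independent. For $y=Dy_0$ we have

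$$y=(1+\lambda\tau)x-(\lambda+i\tau)Kx,\qquad Hy=(\lambda+i\tau)x-i(1+\lambda\tau)Kx,$$

and substitution gives the second line.

The matrices $(I-\lambda K)(K-\tau I)$ and $(I-\tau H)(H-\lambda I)$ are Hermitian. So both $z^*w$ and $(1+i\tau^2)(\lambda^2-i)\,z^*w$ are real. The factor $(1+i\tau^2)(\lambda^2-i)$ has imaginary part $\lambda^2\tau^2-1\ne0$. Hence $z^*w=0$. □

**Theorem 2.3.** *Let $\alpha=re^{i\pi/4}$ with $r>0$, and let $lI\preceq H,K\preceq MI$ with $l\ge0$. Then*

$$\rho(T_A(\alpha))\le\max\big\{\omega_{W(A)}(\alpha),\ F_r(l)F_r(M)\big\}. \tag{2.12}$$

*In particular, $R(\Omega,\alpha)=\omega_\Omega(\alpha)$ whenever $\Omega$ lies in the square $[l,M]+i[l,M]$ and contains $l+iM$ or $M+il$.*

*Proof.* Take $r=1$, and let $T_A(\alpha)x=\mu x$ with $x\neq0$. If $x$ is an eigenvector of $K$, then by (2.2) it is an eigenvector of $f(H)$, and hence of $H$. In that case $|\mu|\le\omega_{W(A)}(\alpha)$.

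Otherwise $l<M$ and Lemma 2.2 applies, so that $|\mu|=e^{-\phi(\lambda)-\phi(\tau)}$. From (2.11),

$$(1-\lambda\tau)x=z+\lambda w,\qquad(1-\lambda\tau)Kx=\tau z+w.$$

Insert these into $x^*(K-lI)(MI-K)x\ge0$ and use $z^*w=0$. Treat $y^*(H-lI)(MI-H)y\ge0$ in the same way. This gives

$$\begin{aligned}u(\tau)\|z\|^2+u^\sharp(\lambda)\|w\|^2&\ge0,\\ (1+\tau^4)u(\lambda)\|z\|^2+(1+\lambda^4)u^\sharp(\tau)\|w\|^2&\ge0.\end{aligned} \tag{2.13}$$

The function $u$ is nonnegative exactly on $J=[l,M]$. The function $u^\sharp$ is nonnegative exactly on $J^\sharp=[1/M,1/l]$, which is read as $[1/M,\infty)$ if $l=0$.

(i) *One of $\lambda,\tau$ lies in $J\cap J^\sharp$.* Call it $a$, and call the other $a'$. Both $a$ and $1/a$ lie in $J$, so Lemma 2.1(1) gives $\phi(a)\ge\max\{\phi(l),\phi(M)\}$.

If $a'\in J\cup J^\sharp$, then $\phi(a')\ge\min\{\phi(l),\phi(M)\}$. Hence $\phi(a)+\phi(a')\ge\Sigma$.

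If $a'\notin J\cup J^\sharp$, then $u(a')$ and $u^\sharp(a')$ are negative. Move the negative term in each line of (2.13) to the right, and multiply the two inequalities. We obtain $X(a)\ge X(a')$. By Lemma 2.1(2),

$$2\phi(a)-\Sigma=|2\phi(a)-\Sigma|\ge\Sigma-2\phi(a').$$

Again $\phi(a)+\phi(a')\ge\Sigma$. Thus $|\mu|\le F_1(l)F_1(M)$ in case (i).

(ii) *Neither $\lambda$ nor $\tau$ lies in $J\cap J^\sharp$.* By (2.13), $\tau\in J$ or $\lambda\in J^\sharp$, and also $\lambda\in J$ or $\tau\in J^\sharp$. So either both lie in $J\setminus J^\sharp$, or both lie in $J^\sharp\setminus J$.

We use the identities

$$\begin{aligned}z^*(K-\tau I)z+\lambda\,w^*(I-\lambda K)w&=0,\\ (1+\tau^4)\,z^*(H-\lambda I)z+\tau(1+\lambda^4)\,w^*(I-\tau H)w&=0.\end{aligned} \tag{2.14}$$

Indeed, the left side of the first identity equals

$$x^*(I-\lambda K)(K-\tau I)\big[(I-\lambda K)+\lambda(K-\tau I)\big]x=(1-\lambda\tau)z^*w.$$

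The second follows in the same way from the second line of (2.11).

Suppose that $lM\le1$. Then $J^\sharp\setminus J\subset[1,\infty)$, so $\lambda\tau<1$ forces $\lambda,\tau\in J\setminus J^\sharp$. This implies $0\le\lambda,\tau\le\min(M,1/M)\le1$. Hence $I-\lambda K\succeq0$ and $I-\tau H\succeq0$. By (2.14), the point $\zeta=z^*Az/\|z\|^2$ satisfies

$$0\le\operatorname{Re}\zeta\le\lambda\le1,\qquad0\le\operatorname{Im}\zeta\le\tau\le1.$$

Suppose that $lM>1$. Then $J\setminus J^\sharp\subset[1,\infty)$, so $\lambda,\tau\in J^\sharp\setminus J$. This implies $0<\lambda,\tau\le\min(l,1/l)\le1$. Hence $K-\tau I\succeq0$ and $H-\lambda I\succeq0$. By (2.14), the point $\zeta=w^*Aw/\|w\|^2$ satisfies

$$\operatorname{Re}\zeta\ge1/\tau\ge1,\qquad\operatorname{Im}\zeta\ge1/\lambda\ge1.$$

In both situations $\zeta\in W(A)$, and Lemma 2.1(1) gives

$$|\mu|\le F_1(\operatorname{Re}\zeta)F_1(\operatorname{Im}\zeta)\le\omega_{W(A)}(\alpha).$$

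This proves (2.12). If $\Omega$ contains one of the two stated corners, then $\omega_\Omega(\alpha)\ge F_r(l)F_r(M)$, and the last assertion follows. □

We can now choose the parameter. Let $0\le2l\le m\le l+M$ and $m>0$, and put

$$\Omega_*=\{\lambda+i\tau:\ l\le\lambda,\tau\le M,\ \ \lambda+\tau\ge m\}.$$

The inclusion $W(A)\subset\Omega_*$ means that $lI\preceq H,K\preceq MI$ and $H+K\succeq mI$.

**Theorem 2.4.** *Let $r_*=\sqrt{(m-l)M}$ and $\alpha_*=r_*e^{i\pi/4}$. Then*

$$R(\Omega_*,\alpha_*)=F_{r_*}(l)F_{r_*}(M)<1. \tag{2.15}$$

*If $l=0$ or $M\ge(2+\sqrt3)(m-l)$, then $R(\Omega_*,\alpha)\ge R(\Omega_*,\alpha_*)$ for every admissible complex $\alpha$.*

*Proof.* Put $m'=m-l$, so that $l\le m'\le M$ and $m'>0$.

To prove (2.15), scale so that $r_*=1$. Then $m'=1/M\le1$. Since $l+iM\in\Omega_*$, Theorem 2.3 reduces (2.15) to the inequality

$$\phi(\lambda)+\phi(\tau)\ge\phi(l)+\phi(m')\qquad\text{on }\Omega_*.$$

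We have $\phi\ge\phi(l)$ on $[l,M]$ and $\phi\ge\phi(m')$ on $[m',M]$. This settles the case $\max(\lambda,\tau)\ge m'$. Otherwise $\lambda,\tau\in[l,m')$, and concavity gives

$$\phi(\lambda)+\phi(\tau)\ge2\phi(l)+\frac{\lambda+\tau-2l}{m'-l}\big(\phi(m')-\phi(l)\big)\ge\phi(l)+\phi(m').$$

For optimality, let $\alpha=re^{i\theta}$ be admissible.

Suppose first that $l=0$. Then $m$, $M$, $im$ and $iM$ belong to $\Omega_*$. One of $m/r$ and $r/M$ is at most $\sqrt{m/M}$, and one of $c$ and $s$ is at most $1/\sqrt2$. By (2.1), one of these four points has a factor of at least $e^{-\phi(\sqrt{m/M})}=F_{r_*}(M)$.

Suppose next that $M\ge(2+\sqrt3)m'$. Equivalently, $m'/r_*=r_*/M\le t_0$. Let $t\ge0$ satisfy $t/r\notin(t_0,1/t_0)$. Then $a=2rt/(r^2+t^2)$ satisfies $a^2\le2/3$. Put $\nu=|c|+|s|\in[1,\sqrt2]$. By (2.1),

$$|f(t)g(t)|^2\ge\frac{1-Y}{1+Y},\qquad Y=\frac{a\nu}{1+a^2(\nu^2-1)/2}.$$

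Since $1-a^2(1+\nu^2)/2\ge0$, the quantity $Y$ is nondecreasing in $\nu$. Its value at $\nu=\sqrt2$ gives $|f(t)g(t)|\ge F_r(t)^2$.

The set $\Omega_*$ is invariant under exchanging $\lambda$ and $\tau$. Therefore

$$R(\Omega_*,\alpha)\ge\sqrt{|f(\lambda)g(\tau)|\,|f(\tau)g(\lambda)|}\ge e^{-\phi(\lambda/r)-\phi(\tau/r)} \tag{2.16}$$

whenever $\lambda+i\tau\in\Omega_*$ and $\lambda/r,\ \tau/r\notin(t_0,1/t_0)$.

Put $r_0=\sqrt{lM}$ and $S(r)=\phi(l/r)+\phi(r/M)$. The value in (2.15) is $e^{-S(r_*)}$. For $r_0<r\le r_*$ we have $l/r<r/M\le t_0$, and Lemma 2.1(1) gives

$$rS'(r)=\frac rM\,\phi'\Big(\frac rM\Big)-\frac lr\,\phi'\Big(\frac lr\Big)>0. \tag{2.17}$$

We choose the point in (2.16) as follows.

- If $r\ge r_*$, take $(\lambda,\tau)=(l,m')$. Then $\phi(l/r)+\phi(m'/r)\le S(r_*)$.
- If $r_0\le r\le r_*$, take $(l,M)$. The sum is $S(r)\le S(r_*)$.
- If $r\le r_0$, take $(M,M)$. The sum is $2\phi(r/M)\le S(r_0)\le S(r_*)$.

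In each case the restriction in (2.16) holds. Hence $R(\Omega_*,\alpha)\ge e^{-S(r_*)}$. □

For $l=0$, Theorem 2.4 gives (1.5).

**Remark 2.2.** Suppose that $\lambda_n=\tau_n=l>0$, $\lambda_1=\tau_1=M$ and $M\ge(2+\sqrt3)(m-l)$. Then $\omega(\alpha)$ in (1.3) is the worst-case factor of the full square, which is the case $m=2l$ of Theorem 2.4. Its minimum is therefore $e^{-S(r_0)}$.

By (2.17), the factor (2.15) is strictly smaller than this minimum whenever $m>2l$. As $m/M\to0$, the two convergence rates satisfy

$$\frac{S(r_*)}{S(r_0)}\sim\frac{m}{2\sqrt{l(m-l)}},$$

and this ratio is unbounded as $l/m\to0$.

**Remark 2.3.** With a shift $\beta>0$, the modified HSS method [1] has the factor $\sqrt{\beta^2+\lambda^2}/(\beta+\lambda)$ on the scalar problem $A=\lambda>0$. Taking $\lambda=m$ and $\lambda=M$ shows that its worst-case factor on the class in (1.5) is at least

$$\frac{\sqrt{\kappa+1}}{\sqrt\kappa+1}=1-\frac1{\sqrt\kappa}+O(1/\kappa).$$

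This exceeds (1.5) for every $\kappa\ge1$. The comparison concerns iteration counts only: for real $H$ and $K$, the modified method has real inner matrices.

In summary, for a nonsingular $A$ with $H,K\succeq0$, the parameter is obtained as follows.

(1) Compute $l=\min(\lambda_n,\tau_n)$, $M=\max(\lambda_1,\tau_1)$ and $m=\lambda_{\min}(H+K)$.

(2) Set $\alpha_*=\sqrt{(m-l)M}\,e^{i\pi/4}$. Then (2.15) bounds the spectral radius.

The inequalities $2l\le m\le l+M$ follow from Rayleigh quotients. Also $m>0$, since a null vector of $H+K$ would be annihilated by $H$ and $K$, and hence by $A$.

## 3. Implementation Aspects

The iteration and its two shifted inner systems are the same as in [7]. The only additional datum is the smallest eigenvalue of the Hermitian matrix $H+K$, and the iteration solves no system with that matrix. One-sided estimates suffice, because Theorem 2.4 holds for any bounds $l,m,M$ that satisfy its hypotheses.

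Theorems 2.3 and 2.4 use one interval for both spectra. If the two spectra are very different, for instance if $H$ is nearly scalar, the bound (1.3) at the parameter of [7] can be smaller than (2.15). Both numbers are explicit, so one can keep the parameter with the better guarantee. The bound of Theorem 2.1 is never worse than either.

To evaluate that bound, let $\Omega$ be a polygon defined by inequalities $a_j\operatorname{Re}\zeta+b_j\operatorname{Im}\zeta\le d_j$. The choice $d_j=\lambda_{\max}(a_jH+b_jK)$ ensures that $W(A)\subset\Omega$. The condition $E\subset\Omega$ then reads

$$a_j(\lambda+\lambda')+b_j(\tau+\tau')+\big|a_j(\lambda-\lambda')+b_j(\tau-\tau')e^{i\gamma}\big|\le2d_j\quad\text{for all }j.$$

So $R(\Omega,\alpha)$ is a maximum over five real variables, whatever the order of $A$.

The HSS preconditioner $P=\frac1{2\alpha}(\alpha I+H)(\alpha I+iK)$ satisfies $P^{-1}A=I-T_A(\alpha)$. Each of our bounds is therefore the radius of a disc about $1$ that contains the spectrum of $P^{-1}A$. All these statements concern spectra and assume exact inner solves.

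## 4. Examples

Both examples are analytic.

**Example 1.** Consider diffusion with an impedance-type boundary term on an $N\times N$ grid, where $N\ge3$ and $h=1/(N+1)$. Let $H_0$ be the graph Laplacian of the grid. Let $K_0$ be the diagonal matrix whose entry at each node is four minus the number of its neighbours. Put

$$A=(H_0+\sigma I)+i(K_0+\sigma I),\qquad0\le\sigma\le h^2.$$

The matrices $H_0$ and $K_0$ are singular and do not commute. We have $\lambda_n=\tau_n=\sigma$, $\lambda_1\ge4$ and $\tau_1\ge2$. By (2.1), every parameter allowed in Theorem 1.1 satisfies

$$\omega(\alpha)\ge1-2\sqrt{\lambda_n/\lambda_1}-2\sqrt{\tau_n/\tau_1}\ge1-3\sqrt\sigma.$$

Thus (1.3) degenerates as $\sigma\to0$.

On the other hand, $H_0+K_0$ is the five-point Dirichlet matrix. Its smallest eigenvalue is $8\sin^2(\pi h/2)$, and its norm is less than $8$. Theorem 2.4 with $l=0$, $m=8\sin^2(\pi h/2)$ and $M=8+\sigma$ gives

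$$\rho(T_A(\alpha_*))\le1-\frac{\pi h}{\sqrt2}+O(h^2),$$

uniformly in $\sigma\in[0,h^2]$.

**Example 2.** The second term in (2.12) cannot be omitted. Take $\alpha=e^{i\pi/4}$, $l=0$, $M=3$ and

$$H=\begin{pmatrix}3&0\\0&0\end{pmatrix},\qquad K=\frac32\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $W(A)$ is the disc inscribed in the square $[0,3]+i[0,3]$. On this disc $\max(\lambda,\tau)>1/3$, and when one coordinate equals $3$ the other equals $3/2$. Hence $\omega_{W(A)}(\alpha)<F_1(3)$.

However, $|\det T_A(\alpha)|=F_1(3)^2$. Together with (2.12), this gives

$$\rho(T_A(\alpha))=F_1(0)F_1(3)>\omega_{W(A)}(\alpha).$$
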